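# Optimal control of a reaction-diffusion epidemic model with density-dependent diffusions and possibly nonunique states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control, through the transmission rates, of an SEIRS system whose four diffusion coefficients are different, measurable in space and time, and of class $C^1$ in the total density $n$. Colli, Gilardi, Marinoschi and Rocca proved existence of optimal controls and first-order optimality conditions for coefficients independent of $n$. We prove both for coefficients comparable to $n^m$, $m\ge0$, with bounded nonnegative initial data, on bounded Lipschitz domains of any dimension. If $m>0$, the set where the initial susceptible density is small must be sufficiently thin. In this generality the state system is not well posed: we construct smooth, uniformly positive coefficients and step data that give two solutions. However, solutions can branch only at the initial time, and this suffices for the optimality conditions. In the uniformly parabolic case they do not branch if the data have small mean oscillation at small scales.

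**Keywords:** epidemic models, quasilinear reaction-diffusion system, nonuniqueness, optimal control, adjoint problem.

## 1 Introduction

Compartmental models with diffusion describe how an epidemic moves through a heterogeneous territory. In the COVID-19 model of Viguerie et al. [15], each compartment diffuses at its own rate, proportional to the total population. We consider a system that allows this type of diffusion:

$$
\begin{aligned}
&\partial_t s-\operatorname{div}(\kappa_s(x,t,n)\nabla s)=-u_i si-u_e se+\gamma r,\\
&\partial_t e-\operatorname{div}(\kappa_e(x,t,n)\nabla e)=u_i si+u_e se-(\sigma+\phi_e)e,\\
&\partial_t i-\operatorname{div}(\kappa_i(x,t,n)\nabla i)=\sigma e-\phi_r i,\\
&\partial_t r-\operatorname{div}(\kappa_r(x,t,n)\nabla r)=\phi_r i+\phi_e e-\gamma r.
\end{aligned}\tag{1.1}
$$

It is posed in $Q:=\Omega\times(0,T)$, with no-flux boundary conditions and initial data $(s_0,e_0,i_0,r_0)$. The unknowns are the densities of susceptible, exposed, infected and recovered individuals, and $n:=s+e+i+r$. The rates $\sigma$, $\phi_e$, $\phi_r$ and $\gamma$ govern the end of latency, recovery and loss of immunity. The transmission rates $u=(u_i,u_e)$ are the controls.

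Colli, Gilardi, Marinoschi and Rocca [6] treated coefficients independent of $n$, on smooth domains of dimension at most three. They proved well-posedness, existence of an optimal control and first-order conditions, and they left open the case of different coefficients depending on $n$. A single common coefficient $\kappa(n)$ had been studied in [1].

Existence of solutions has since been settled. Colli, Gilardi and Marinoschi [5] obtained it for uniformly positive coefficients $\kappa_j(x,t,n)$, and Yang, Morgan and Tang [16] for degenerate ones in any dimension. The uniqueness theorems of [5] require coefficients that are either independent of $n$, or all equal and independent of $(x,t)$. The control results of [5] require independence of $n$. These works therefore leave open both uniqueness and optimality conditions for (1.1).

Writing $y=(s,e,i,r)$, we minimize

$$
\mathcal J(u,y):=\frac12\int_\Omega\big(((e+i)(T)-\Lambda)^+\big)^2+\frac12\int_Q|u-\bar u|^2 \tag{1.2}
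$$

under pointwise bounds on $u$. Here $\Lambda$ is a threshold and $\bar u$ denotes the transmission rates without intervention. The cost of [6] is the case $\bar u=0$. We allow a general $\bar u$ because, in the exact setting of [6], the only optimal control turns out to be $u=0$ (Proposition 2.6).

Our main result, Theorem 2.5, gives an optimal pair and characterizes the control of every optimal pair by a projection formula involving an adjoint state. For uniformly positive coefficients the data are merely bounded and nonnegative, as in [6]. The degenerate coefficients $\nu_jn$ of [15] are included when, for instance, $s_0^{-d/2}$ is integrable, $d$ being the space dimension.

The method of [6] rests on a control-to-state mapping, and here this mapping need not exist. For any positive constants with $\nu_s\ne\nu_r$, and for $\gamma$ and $u$ vanishing near $t=0$, Theorem 2.3 provides a smooth function $\kappa$ and step data on a cube for which the system with $\kappa_j=\nu_j\kappa(n)$ has two solutions. Thus the equality of the coefficients cannot be dropped from [5, Thm. 2.3]. We overcome this by showing that solutions can branch only at $t=0$, and by varying the control only at later times. Theorem 2.2 also gives a condition on the data that excludes branching.

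Several tools are borrowed. The $L^p$ functionals come from [12, 9, 16], the test function in Lemma 3.2 adapts a classical one from regularity theory [13], and minimization over control-state pairs follows Lions [14]. Deducing nonuniqueness from two self-similar profiles and a localization is the strategy of Jia and Šverák [10] for the Navier–Stokes equations. For scalar quasilinear equations, Auscher and Bechtel [2] prove uniqueness with bounded uniformly continuous data and ask about systems and rougher data. The nonuniqueness results [3, 8] concern cross-diffusion systems with drifts, whereas our example is diagonal and uniformly parabolic.

Section 2 contains the assumptions and statements. The state system is analyzed in Section 3 and the control problem in Section 4.

## 2 Statement of the problem and results

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain. We set $H:=L^2(\Omega)$ and $V:=H^1(\Omega)$, with $V\subset H\subset V^*$. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $V^*$ is $\|\cdot\|_*$. For an interval $I$ we put

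$$
W(I):=H^1(I;V^*)\cap L^2(I;V),\qquad
\|w\|_{W(I)}^2:=\max_{\bar I}\|w\|^2+\int_I\big(\|w\|_V^2+\|\partial_tw\|_*^2\big).
$$

The same symbols are used for vector-valued functions. The index $j$ runs over $\{s,e,i,r\}$, and $f(y,u)=(f_j(y,u))_j$ is the right-hand side of (1.1). We usually omit the arguments $(x,t)$, and $\kappa_j'$ is the derivative in the last variable.

The $\kappa_j:Q\times[0,\infty)\to[0,\infty)$ are Carathéodory functions. We fix $m\ge0$, use the convention $0^0=1$, and put $Z:=[0,\infty)$ if $m=0$ and $Z:=(0,\infty)$ if $m>0$. On the structure we assume, with positive constants $\kappa_*$ and $\kappa^*$,

$$
\kappa_*\zeta^m\le\kappa_j(x,t,\zeta)\le\kappa^*\zeta^m, \tag{2.1}
$$

$$
\kappa_j(x,t,\cdot)\in C^1(Z),\quad \kappa_j'\text{ is bounded on }Q\times Z'\text{ for every compact }Z'\subset Z, \tag{2.2}
$$

$$
\sigma,\phi_e,\phi_r\text{ are positive constants},\qquad 0\le\gamma\in L^\infty(0,T). \tag{2.3}
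$$

On the data we assume

$$
y_0=(s_0,e_0,i_0,r_0)\in L^\infty(\Omega)^4,\qquad y_0\ge0, \tag{2.4}
$$

$$
\liminf_{k\searrow0}\,k^{-dm/2}\,|\{s_0<k\}|=0\qquad\text{if }m>0. \tag{2.5}
$$

Condition (2.5) holds if $s_0^{-dm/2}\in L^1(\Omega)$. It allows $s_0$ to vanish like $|x-x_0|^\alpha$ with $\alpha<2/m$, but not on a set of positive measure.

A *control* is a measurable pair $u$ with $0\le u_i,u_e\le M$, where $M$ is fixed. A *solution* is a nonnegative $y\in C^0([0,T];H)\cap L^\infty(Q)$ that belongs to $W(\tau,T)$ for every $\tau\in(0,T)$ and satisfies $y(0)=y_0$ and

$$
\langle\partial_ty_j,v\rangle+\int_\Omega\kappa_j(n)\nabla y_j\cdot\nabla v=\int_\Omega f_j(y,u)\,v
\quad\text{a.e. in }(0,T),\text{ for all }v\in V\text{ and all }j. \tag{2.6}
$$

**Theorem 2.1.** *Assume (2.1)–(2.5). Every control admits a solution. Every solution is continuous on $\bar\Omega\times(0,T]$ and satisfies*

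$$
\|y_j\|_{L^\infty(Q)}+\|\kappa_j(n)^{1/2}\nabla y_j\|_{L^2(Q)}+\|\partial_ty_j\|_{L^2(0,T;V^*)}\le K_1. \tag{2.7}
$$

*If $m>0$, then $s\ge\delta_\tau>0$ in $\Omega\times(\tau,T)$ for every $\tau\in(0,T)$, and also for $\tau=0$ when $\operatorname{ess\,inf}s_0>0$. The constants $K_1$ and $\delta_\tau$ depend neither on the control nor on the solution.*

Existence is essentially known from [5, 16]. We give a proof because we need the lower bound, as well as estimates for all solutions.

We call the problem *uniformly parabolic* if $m=0$ or $\operatorname{ess\,inf}s_0>0$. Solutions then belong to $W(0,T)$, which is the class used in [5, 6]. We set $\delta_\tau:=0$ if $m=0$. After time $\tau$, the coefficients $\kappa_j(n)$ lie in

$$
E_\tau:=[\kappa_*\delta_\tau^m,\ \kappa^*(4K_1)^m]\subset(0,\infty),
$$

and we let $L_\tau$ be the supremum of all $|\kappa_j'|$ on $Q\times[\delta_\tau,4K_1]$.

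Let $\Omega_R(x):=\Omega\cap B_R(x)$, and let $(y_0)_{x,R}$ be the mean of $y_0$ on this set. We define

$$
\omega(R):=\sup_{x\in\Omega,\ 0<R'\le R}\frac1{|\Omega_{R'}(x)|}\int_{\Omega_{R'}(x)}|y_0-(y_0)_{x,R'}|,
\qquad [y_0]:=\lim_{R\searrow0}\omega(R).
$$

In particular, $[y_0]=0$ if $y_0$ is continuous on $\bar\Omega$.

**Theorem 2.2.** *Assume (2.1)–(2.5), and let $y,\hat y$ be solutions for the controls $u,\hat u$.*

*i) For every $\tau\in(0,T)$ there is $K_2(\tau)$, independent of the controls and solutions, such that*

$$
\|\hat y-y\|_{W(\tau,T)}\le K_2(\tau)\big(\|(\hat y-y)(\tau)\|+\|\hat u-u\|_{L^2(\tau,T;H)}\big). \tag{2.8}
$$

*ii) Let the problem be uniformly parabolic. There is $\varepsilon_0>0$, depending only on $\Omega$ and $E_0$, such that (2.8) also holds for $\tau=0$ whenever $L_0[y_0]<\varepsilon_0$. In that case the solution is unique.*

For coefficients independent of $n$ we have $L_0=0$, so the condition in ii) is void. In general it cannot be removed.

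**Theorem 2.3.** *Let $\Omega=(-1,1)^d$ and assume (2.3), with $\gamma=0$ near $t=0$. Fix constants $\nu_j>0$ with $\nu_s\ne\nu_r$, constants $0<\kappa_-<\kappa_+$, and constants $e_0,i_0\ge0$. Then there exist*

- *a nondecreasing $\kappa\in C^\infty(\mathbb R)$ with values in $[\kappa_-,\kappa_+]$, and*
- *positive functions $s_0,r_0$, constant on each of the sets $\{x_1<0\}$ and $\{x_1>0\}$,*

*such that the problem with $\kappa_j=\nu_j\kappa(n)$ has at least two solutions for every control that vanishes near $t=0$. If $e_0=i_0=0$, this holds for every control.*

**Remark 2.4.** Let $0<\vartheta<1$ and $1\le p<\infty$. If $y_0\in W^{\vartheta,p}(\Omega)$ with $\vartheta p\ge d$, then $[y_0]=0$ by the fractional Poincaré inequality. Step functions belong to $W^{\vartheta,p}$ when $\vartheta p<1$. Hence the two theorems are sharp for $d=1$ and $m=0$: uniqueness holds for all admissible coefficients and all bounded nonnegative data in $W^{\vartheta,p}$ if and only if $\vartheta p\ge1$.

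We turn to the control problem. We assume

$$
\Lambda>0,\qquad \bar u\in L^2(Q)^2,\qquad u^{max}=(u_i^{max},u_e^{max})\text{ is a control}, \tag{2.9}
$$

and let $\mathcal U_{ad}$ be the set of controls with $u\le u^{max}$ componentwise. A pair $(u,y)$ is *admissible* if $u\in\mathcal U_{ad}$ and $y$ is a solution for $u$. It is *optimal* if it minimizes (1.2) among all admissible pairs.

Given an admissible pair $(u^*,y^*)$, we write $n_w:=\sum_jw_j$ for a quadruplet $w$ and set

$$
\mathfrak a(w,v):=\sum_j\int_\Omega\big(\kappa_j(n^*)\nabla w_j+\kappa_j'(n^*)\,n_w\nabla y_j^*\big)\cdot\nabla v_j-\int_\Omega\big(D_yf(y^*,u^*)w\big)\cdot v,
$$

$$
P_T:=((e^*+i^*)(T)-\Lambda)^+\,(0,1,1,0).
$$

**Theorem 2.5.** *Assume (2.1)–(2.5) and (2.9). Then an optimal pair exists. For every optimal pair $(u^*,y^*)$ there is a unique $P=(P_s,P_e,P_i,P_r)$ that belongs to $L^\infty(\tau,T;H)\cap L^2(\tau,T;V)$ for all $\tau\in(0,T)$ and satisfies*

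$$
(P(t),v)+\int_t^T\mathfrak a(v,P)=(P_T,v)\qquad\text{for all }v\in V^4,\ t\in(0,T]. \tag{2.10}
$$

*Moreover, a.e. in $Q$,*

$$
\begin{aligned}
u_i^*&=\operatorname{Proj}_{[0,u_i^{max}]}\big(\bar u_i+s^*i^*(P_s-P_e)\big),\\
u_e^*&=\operatorname{Proj}_{[0,u_e^{max}]}\big(\bar u_e+s^*e^*(P_s-P_e)\big).
\end{aligned}\tag{2.11}
$$

The integral in (2.10) is finite by Lemma 3.3 below. With $\mathcal H:=\sum_j\kappa_j'(n^*)\nabla y_j^*\cdot\nabla P_j$, problem (2.10) is the weak form of

$$
\begin{aligned}
&-\partial_tP_s-\operatorname{div}(\kappa_s(n^*)\nabla P_s)+\mathcal H+(u_i^*i^*+u_e^*e^*)(P_s-P_e)=0,\\
&-\partial_tP_e-\operatorname{div}(\kappa_e(n^*)\nabla P_e)+\mathcal H+u_e^*s^*(P_s-P_e)+\sigma(P_e-P_i)+\phi_e(P_e-P_r)=0,\\
&-\partial_tP_i-\operatorname{div}(\kappa_i(n^*)\nabla P_i)+\mathcal H+u_i^*s^*(P_s-P_e)+\phi_r(P_i-P_r)=0,\\
&-\partial_tP_r-\operatorname{div}(\kappa_r(n^*)\nabla P_r)+\mathcal H+\gamma(P_r-P_s)=0,
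\end{aligned}
$$

with no-flux conditions and $P(T)=P_T$. If the coefficients do not depend on $n$, then $\mathcal H=0$ and $P$ is the adjoint state of [6]. Thus Theorem 2.5 contains the existence theorem and the optimality conditions of that paper.

**Proposition 2.6.** *In Theorem 2.5, let $m=0$ and $\bar u=0$, and let $\kappa_e,\kappa_i$ be independent of $n$. Then $u=0$ is the only optimal control.*

We finish with the known facts that we use. With $\ell:=2+4/d$, the Gagliardo–Nirenberg inequality gives

$$
\int_I\int_\Omega|v|^\ell\le C_\Omega\sup_I\|v\|^{4/d}\int_I\|v\|_V^2. \tag{2.12}
$$

Next, let $I=(t_1,t_2)$, let $a$ be measurable with values in a compact interval $E\subset(0,\infty)$, and let $z\in W(I)$ satisfy

$$
\langle\partial_tz,v\rangle+\int_\Omega a\nabla z\cdot\nabla v=\langle g,v\rangle\qquad\text{for all }v\in V. \tag{2.13}
$$

If $|I|\le1$, the energy estimate reads

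$$
\|z\|_{W(I)}^2\le C_1\big(\|z(t_1)\|^2+\|g\|_{L^2(I;V^*)}^2\big),\qquad C_1=C_1(E). \tag{2.14}
$$

If $z$ and $g$ are bounded, then $z$ is Hölder continuous on $\bar\Omega\times[t',t_2]$ for every $t'>t_1$. The exponent and norm are controlled by $\Omega$, $E$, $I$, $t'$, $\|z\|_\infty$ and $\|g\|_\infty$. This is the De Giorgi–Nash theorem [13, Ch. III, Thm. 10.1]; boundary points become interior points after bi-Lipschitz flattening and even reflection.

Finally, the Neumann kernel of (2.13) has a Gaussian upper bound [7] (see also [4]). Together with the maximum principle it gives, for $t_1=0$, $0<t\le\min\{1,t_2\}$ and every $\mu\in\mathbb R$,

$$
|z(x,t)-\mu|\le\frac C{t^{d/2}}\int_\Omega\exp\Big(-\frac{|x-\xi|^2}{Ct}\Big)|z(\xi,0)-\mu|\,d\xi+t\|g\|_\infty,\qquad C=C(\Omega,E). \tag{2.15}
$$

The letter $c$ denotes varying positive constants that do not depend on the control, the solution or the approximation parameters. A subscript indicates a further dependence.

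## 3 The state system

### 3.1 Existence

For $\varepsilon\in(0,1]$, let $(P_\varepsilon)$ be the state problem with two changes. First, $n$ is projected onto $[\varepsilon,1/\varepsilon]$ inside $\kappa_j$. Second, $s,e,i$ are projected onto $[0,1/\varepsilon]$ inside $u_isi+u_ese$. We call the resulting coefficients $a_j$ and the resulting incidence $F$. The original problem is $(P_0)$.

For $\varepsilon>0$, evaluate $a_j$ and $F$ at a given element of $L^2(Q)^4$ and solve the linear equations for $e,i,r,s$, in this order. This defines a continuous map of $L^2(Q)^4$ into a bounded subset of $W(0,T)$. The Aubin–Lions lemma and Schauder's theorem give a fixed point. By the maximum principle it is bounded and $e,i,r\ge0$. Since $F=0$ where $s\le0$, testing by the negative part of $s$ gives $s\ge0$. So $(P_\varepsilon)$ has a solution.

Now let $y$ be any solution of $(P_\varepsilon)$ with $\varepsilon\in[0,1]$. With $\theta:=\kappa^*/\kappa_*\ge1$ we have

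$$
a_j\le\theta a_{j'},\qquad \kappa_*\min\{n,1\}^m\le a_j\le\kappa^*\max\{n,1\}^m,\qquad 0\le F\le Ms(e+i). \tag{3.1}
$$

The tests below are made on intervals starting at a positive time. We then let that time tend to $0$, using $y\in C^0([0,T];H)$.

**First a priori estimate.** For an integer $p\ge2$, let

$$
\Phi(s,e):=\sum_{k=0}^p\binom pk\theta^{k^2}s^ke^{p-k}\ \ge\ (s+e)^p .
$$

We test the four equations by $\partial_s\Phi$, $\partial_e\Phi$, $p\,i^{p-1}$ and $p\,r^{p-1}$. The diffusion terms of the first two add up to a combination, with nonnegative weights, of the expressions

$$
a_s\theta^{(k+2)^2}|\nabla s|^2+(a_s+a_e)\theta^{(k+1)^2}\nabla s\cdot\nabla e+a_e\theta^{k^2}|\nabla e|^2,\qquad 0\le k\le p-2.
$$

These are nonnegative because $(a_s+a_e)^2\le4\theta^2a_sa_e$. The incidence contributes

$$
F(\partial_e\Phi-\partial_s\Phi)=pF\sum_{k=0}^{p-1}\binom{p-1}k\big(\theta^{k^2}-\theta^{(k+1)^2}\big)s^ke^{p-1-k}\le0 .
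$$

The other reaction terms are bounded by $c_p(\Phi+i^p+r^p)$. Gronwall's lemma yields $\|y\|_{L^\infty(0,T;L^p(\Omega))}\le c_p$.

**Second a priori estimate.** Taking $p=2(d+2)$, we see that the right-hand sides are bounded in $L^{d+2}(Q)$. For $k\ge\max\{1,\|y_0\|_\infty\}$, test by $v=(y_j-k)^+$. On $A_k:=\{y_j>k\}\subset Q$ we have $a_j\ge\kappa_*$. Hence (2.12) and Hölder's inequality give $\|v\|_{L^\ell(Q)}^2\le c\|v\|_{L^\ell(Q)}|A_k|^{1/2}$, so that

$$
(k'-k)^\ell|A_{k'}|\le c\,|A_k|^{1+2/d}\qquad\text{for }k'>k.
$$

Stampacchia's lemma [11, Ch. II, Lemma B.1] gives $\|y_j\|_\infty\le c$. Testing by $y_j$, and then estimating $\partial_ty_j$ from the equation, we obtain (2.7) with $a_j$ in place of $\kappa_j(n)$, as well as

$$
\|y(t)\|^2\le\|y_0\|^2+ct. \tag{3.2}
$$

**Third a priori estimate.** Let $m>0$ and $z:=\exp(2MK_1t)\,s$. By (3.1), $z$ is a supersolution of $\partial_tz=\operatorname{div}(a_s\nabla z)$, and $a_s\ge cz^m$ where $z\le1$. For every $k$ the function $t\mapsto\|(k-z(t))^+\|$ is nonincreasing. This gives $z\ge\operatorname{ess\,inf}s_0$, which settles the claim for $\tau=0$. It also gives

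$$
|\{z(t)<k\}|\le k^{-2}\|(2k-s_0)^+\|^2\le4|\{s_0<2k\}|. \tag{3.3}
$$

Fix $\tau\in(0,T)$ and $k\in(0,1]$. For integers $l\ge0$, put

$$
k_l:=\tfrac k2(1+2^{-l}),\qquad t_l:=\tau(1-2^{-l-1}),\qquad \psi_l:=(k_l-\max\{z,k/2\})^+,
$$

and let $X_l$ be the measure of $\{z<k_l\}\cap(\Omega\times(t_l,T))$. We test by $(k_l-z)^+$ times a piecewise linear function of time that rises from $0$ to $1$ on $[t_l,t_{l+1}]$. Since $a_s\ge ck^m$ where $\nabla\psi_l\neq0$, we get

$$
\sup_{(t_{l+1},T)}\|\psi_l\|^2+k^m\int_{t_{l+1}}^T\|\psi_l\|_V^2\le c_\tau2^lk^2X_l .
$$

Moreover, $\psi_l\ge2^{-l-2}k$ where $z<k_{l+1}$. Thus (2.12) implies

$$
X_{l+1}\le c_\tau B^lk^{-m}X_l^{1+2/d},\qquad B=B(d)>1.
$$

It follows that $X_l\to0$ provided $k^{-dm/2}X_0$ is below a positive constant independent of $k$ [13, Ch. II, Lemma 5.6]. By (3.3) and (2.5), this is the case for some $k$ independent of $\varepsilon$, $u$ and $y$. Hence $z\ge k/2$ after time $\tau$, which gives $\delta_\tau$.

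**Lemma 3.1.** *Let $\varepsilon_h\in[0,1]$ tend to $0$, let the controls $u^h$ converge weakly star to $u$, and let $y^h$ solve $(P_{\varepsilon_h})$ with control $u^h$. Then there is a solution $y$ for $u$ such that, along a subsequence, $y^h\to y$ a.e. in $Q$ and $y^h(t)\to y(t)$ weakly in $H$ for every $t$.*

*Proof.* The sequence is bounded in $L^\infty(Q)\cap H^1(0,T;V^*)$ and in $W(\tau,T)$ for each $\tau>0$. By the Aubin–Lions and Ascoli theorems, a diagonal subsequence converges a.e. in $Q$, strongly in $C^0([0,T];V^*)$, and weakly in each $W(\tau,T)$. It therefore converges weakly in $H$ at every time.

The diffusion coefficients converge a.e. and boundedly, and the reaction terms converge weakly. Thus the limit satisfies (2.6). It is weakly continuous in $H$, takes the value $y_0$ at $t=0$ and inherits (3.2). So it is strongly continuous at $t=0$. ∎

**Conclusion of the proof of Theorem 2.1.** Lemma 3.1 gives existence. The estimates with $\varepsilon=0$ give the bounds for all solutions. By the De Giorgi–Nash theorem, for each $\tau>0$ the solutions are bounded in a Hölder space on $\bar\Omega\times[\tau,T]$, uniformly in the control. ∎

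### 3.2 Uniqueness and continuous dependence

The equation for the difference $w$ of two solutions contains a flux of size $|w||\nabla y|$. With measurable coefficients, no adequate $L^p$ bound on $\nabla y$ is available. We estimate the product through the oscillation of $y$ instead.

**Lemma 3.2.** *Let $z$ solve (2.13) with $g$ bounded. Let $\zeta$ be Lipschitz continuous on $\bar\Omega\times\bar I$, with $|z-\zeta|\le\varepsilon$. Then, for all $w\in W(I)$,*

$$
\int_I\int_\Omega|\nabla z|^2w^2\le C\varepsilon^2\|w\|_{W(I)}^2+C\int_I\int_\Omega\big(|\nabla\zeta|^2+\varepsilon|\partial_t\zeta|+\varepsilon|g|\big)w^2,\qquad C=C(E).
$$

*Proof.* By density and Fatou's lemma, we may assume that $w$ is smooth on $\bar\Omega\times\bar I$. Put $h:=z-\zeta$ and test (2.13) by $hw^2$. This gives

$$
\begin{aligned}
\int_\Omega a\,w^2|\nabla z|^2={}&-\frac12\frac d{dt}\|hw\|^2+\langle\partial_tw,h^2w\rangle\\
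&+\int_\Omega a\,w\nabla z\cdot(w\nabla\zeta-2h\nabla w)+\int_\Omega(g-\partial_t\zeta)hw^2 .
\end{aligned}
$$

The duality term is at most

$$
\|\partial_tw\|_*\big(\varepsilon^2\|w\|_V+2\varepsilon\|w\nabla z\|+2\varepsilon\|w\nabla\zeta\|\big).
$$

We absorb the terms containing $\|w\nabla z\|$ by Young's inequality and integrate over $I$. ∎

**Lemma 3.3.** *Let $y$ be a solution, and consider the inequality*

$$
\int_I\int_\Omega|\nabla y|^2w^2\le\eta\,\|w\|_{W(I)}^2. \tag{3.4}
$$

*i) Given $\tau,\eta>0$, it holds for all sufficiently short intervals $I\subset(\tau,T)$ and all $w\in W(I)$.*

*ii) In the uniformly parabolic case there is $C_2=C_2(\Omega,E_0)$ with the following property. Given $\eta>C_2[y_0]^2$, (3.4) holds for $I=(0,t_0)$, with $t_0$ sufficiently small, and all $w\in W(I)$ with $w(0)=0$.*

*The admissible lengths do not depend on $u$ or $y$.*

*Proof.* i) Let $\varepsilon>0$. By the uniform Hölder bound, $y_j$ is within $\varepsilon$, on $\bar\Omega\times[\tau,T]$, of a function with Lipschitz constant $c_{\tau,\varepsilon}$. Lemma 3.2 bounds the left-hand side of (3.4) by $(c_\tau\varepsilon^2+c_{\tau,\varepsilon}|I|)\|w\|_{W(I)}^2$. We choose first $\varepsilon$ and then $|I|$.

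ii) Here $C$ depends only on $\Omega$ and $E_0$. Take $0\le\rho\in C_c^\infty(B_1)$ with $\rho=1$ on $B_{1/2}$, and set

$$
\zeta(x,t):=\frac{\int_\Omega\rho\big((x-\xi)/\sqrt t\big)\,y_0(\xi)\,d\xi}{\int_\Omega\rho\big((x-\xi)/\sqrt t\big)\,d\xi}.
$$

This average reproduces constants, and $|\Omega_R(x)|\ge R^d/C$ for $R\le1$. Hence, for $t\le1$,

$$
|\zeta(x,t)-(y_0)_{x,\sqrt t}|+\sqrt t\,|\nabla\zeta(x,t)|+t\,|\partial_t\zeta(x,t)|\le C\omega(\sqrt t).
$$

Now fix $R\le1$. Comparing the means on consecutive dyadic balls gives

$$
\int_{\Omega_{2^l\sqrt t}(x)}|y_0-(y_0)_{x,\sqrt t}|\le C(l+1)(2^l\sqrt t)^d\,\omega(R)\qquad\text{if }2^l\sqrt t\le R.
$$

We apply (2.15) to each component, with $\mu$ the corresponding component of $(y_0)_{x,\sqrt t}$, and sum over dyadic annuli. The region $|x-\xi|>R/2$ contributes $o(1)$ as $t\to0$. Therefore

$$
|y(x,t)-(y_0)_{x,\sqrt t}|\le C\omega(R)+o(1),
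$$

uniformly in $x$, $u$ and $y$. Consequently, for every $\varepsilon>[y_0]$ there is $t_0$ such that

$$
|y-\zeta|+\sqrt t\,|\nabla\zeta|+t\,|\partial_t\zeta|+t\,|f(y,u)|\le C\varepsilon\qquad\text{in }\Omega\times(0,t_0).
$$

We apply Lemma 3.2 on $(t_1,t_0)$ and let $t_1\to0$. This bounds the left-hand side of (3.4) by

$$
C\varepsilon^2\Big(\|w\|_{W(I)}^2+\int_I\frac{\|w\|^2}t\Big).
$$

Since $\|w\|^2\le\|w\|_V\|w\|_*$ and $w(0)=0$, Hardy's inequality in $V^*$ gives

$$
\int_I\frac{\|w\|^2}t\le\Big(\int_I\|w\|_V^2\Big)^{1/2}\Big(\int_I\frac{\|w\|_*^2}{t^2}\Big)^{1/2}\le2\|w\|_{L^2(I;V)}\|\partial_tw\|_{L^2(I;V^*)}\le\|w\|_{W(I)}^2 .
$$

The assertion follows. ∎

In particular, for $\tau>0$ the map $w\mapsto w\nabla y$ is bounded from $W(\tau,T)$ into $L^2(\tau,T;H)$.

**Lemma 3.4.** *Let $y$ be a solution and $0<\tau\le t_1<T$. Let $a_j$, $b_j$ and the $4\times4$ matrix $G$ be measurable, with $a_j\in E_\tau$, $|b_j|\le L_\tau$ and $|G|\le c$. If $w\in W(t_1,T)$ satisfies*

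$$
\langle\partial_tw_j,v\rangle+\int_\Omega(a_j\nabla w_j+b_jn_w\nabla y_j)\cdot\nabla v=\int_\Omega(Gw)_jv+\langle g_j,v\rangle\qquad\text{for all }v\in V\text{ and all }j, \tag{3.5}
$$

*then*

$$
\|w\|_{W(t_1,T)}\le c_\tau\big(\|w(t_1)\|+\|g\|_{L^2(t_1,T;V^*)}\big).
$$

*The same holds for $\tau=t_1=0$ if the problem is uniformly parabolic, $w(0)=0$ and $L_0[y_0]<\varepsilon_0:=(48\,C_1(E_0)\,C_2)^{-1/2}$.*

*Proof.* On a subinterval $I=(t',t'')$ of length at most $1$, (2.14) gives

$$
\|w\|_{W(I)}^2\le C_1\|w(t')\|^2+12C_1L_\tau^2\int_I\int_\Omega|\nabla y|^2|w|^2+c_\tau|I|\,\|w\|_{W(I)}^2+c_\tau\|g\|_{L^2(I;V^*)}^2 .
$$

Choose $\eta>0$ with $12C_1L_\tau^2\eta\le1/4$. By Lemma 3.3 i), the two middle terms can be absorbed when $I$ is short. A bounded number of such intervals covers $(t_1,T)$.

If $\tau=0$, the hypothesis allows us to take $\eta>C_2[y_0]^2$ as well. We use Lemma 3.3 ii) on the first interval and part i) afterwards. ∎

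**Proof of Theorem 2.2.** The difference $w=\hat y-y$ solves (3.5) with

$$
\begin{aligned}
a_j&=\kappa_j(\hat n),& b_j&=\int_0^1\kappa_j'(n+\vartheta n_w)\,d\vartheta,\\
G&=\int_0^1D_yf(y+\vartheta w,\hat u)\,d\vartheta,& g&=f(y,\hat u)-f(y,u).
\end{aligned}\tag{3.6}
$$

Since $|g|\le c|\hat u-u|$, both assertions follow from Lemma 3.4. ∎

### 3.3 Nonuniqueness

We prove Theorem 2.3. Let $\nu_1>\nu_2$ be the numbers $\nu_s,\nu_r$ in decreasing order. Put $\lambda_j:=1/\nu_j$, $\alpha:=1/\kappa_-$ and $\beta:=1/\kappa_+$, so that $\lambda_1<\lambda_2$ and $\alpha>\beta$. We first study the system

$$
\partial_tY_j=\operatorname{div}\big(\nu_j\kappa(Y_1+Y_2)\nabla Y_j\big),\qquad j=1,2. \tag{3.7}
$$

**A shooting map.** For $\varepsilon>0$, let $h_\varepsilon$ be smooth and nonincreasing, equal to $\alpha$ on $(-\infty,-\varepsilon]$ and to $\beta$ on $[\varepsilon,\infty)$. Let $(\mu_1,\mu_2,a)$ belong to the connected open set

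$$
D:=\big\{\mu_1>0,\ \ \mu_1+\mu_2\exp\big((\lambda_2-\lambda_1)\alpha a^2/4\big)>0\big\}\subset\mathbb R^3 .
$$

We solve the following ordinary differential system in the variable $\xi$:

$$
\varphi'=\frac\xi2h_\varepsilon(N),\qquad N'=v_1+v_2,\qquad v_j:=\mu_jh_\varepsilon(N)\exp(-\lambda_j\varphi),\qquad \varphi(a)=N(a)=0. \tag{3.8}
$$

The first equation gives

$$
\beta\xi^2/4-\alpha a^2/4\le\varphi(\xi)\le\alpha\xi^2/4. \tag{3.9}
$$

So the solution is global, and $v_j$ has Gaussian decay, uniformly in $\varepsilon$ and locally uniformly in the parameters. Hence the map

$$
\Psi_\varepsilon(\mu_1,\mu_2,a):=\Big(\int_{\mathbb R}v_1,\ \int_{\mathbb R}v_2,\ \int_{-\infty}^a(v_1+v_2)\Big)
$$

is continuous on $D$. We claim that it is not injective for small $\varepsilon$.

**The limit map.** By (3.9) and the definition of $D$, the derivative $N'$ has a positive lower bound on bounded sets of $\xi$. This bound is uniform in $\varepsilon$ and on compact subsets of $D$.

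Suppose that $\varepsilon\to0$ and that the parameters tend to $(\mu_1,\mu_2,a)\in D$. Then $h_\varepsilon(N(\xi))$ tends to $\alpha$ for $\xi<a$ and to $\beta$ for $\xi>a$. By dominated convergence, $\Psi_\varepsilon$ converges locally uniformly on $D$ to

$$
\Psi_0=\big(\mu_1(A_1+B_1),\ \mu_2(A_2+B_2),\ \mu_1A_1+\mu_2A_2\big),
$$

where

$$
A_j(a):=\alpha\int_{-\infty}^a\exp\Big(\frac{\lambda_j\alpha(a^2-\xi^2)}4\Big)d\xi,\qquad
B_j(a):=\beta\int_a^{\infty}\exp\Big(\frac{\lambda_j\beta(a^2-\xi^2)}4\Big)d\xi .
$$

We have $A_j'=\alpha+\lambda_j\alpha aA_j/2$ and $B_j'=-\beta+\lambda_j\beta aB_j/2$. Row reduction gives

$$
\det D\Psi_0=(A_1+B_1)(A_2+B_2)(\mu_1q_1+\mu_2q_2),
$$

$$
q_j:=\frac{A_j'B_j-A_jB_j'}{A_j+B_j}=\frac{\alpha B_j+\beta A_j+\lambda_ja(\alpha-\beta)A_jB_j/2}{A_j+B_j}.
$$

From $A_j(0)=\sqrt{\pi\alpha/\lambda_j}$ and $B_j(0)=\sqrt{\pi\beta/\lambda_j}$ we compute

$$
q_j(0)=\sqrt{\alpha\beta},\qquad q_j'(0)=\Big(\frac\pi2-1\Big)\sqrt{\alpha\beta}\,\big(\sqrt\alpha-\sqrt\beta\big)\sqrt{\lambda_j/\pi}.
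$$

In particular, $q_1'(0)<q_2'(0)$.

The determinant is positive at $(1,0,0)\in D$. For small $a>0$, the point $(1,-1+a^{3/2},a)$ also belongs to $D$, and there

$$
\mu_1q_1+\mu_2q_2=\big(q_1'(0)-q_2'(0)\big)a+O(a^{3/2})<0 .
$$

Thus $\Psi_0$ has Brouwer degrees $+1$ and $-1$ on small balls around these two points, relative to the images of their centers. For small $\varepsilon$, the map $\Psi_\varepsilon$ has the same degrees. A continuous injective map from a connected open subset of $\mathbb R^3$ into $\mathbb R^3$ has the same local degree everywhere. This proves the claim, and we fix such an $\varepsilon$.

**Two profiles with the same limits.** Take two distinct points of $D$ with the same image under $\Psi_\varepsilon$. For each of them, define

$$
U_j(\xi):=b+\int_{-\infty}^\xi v_j ,
$$

with one constant $b$ so large that all four functions exceed $1+e_0+i_0$. The two profiles $U=(U_1,U_2)$ have the same limits at $\pm\infty$. For both of them $U_1+U_2=N+n_c$, where $n_c$ is $2b$ plus the common third component of $\Psi_\varepsilon$.

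The profiles are different, because a profile determines its parameters: $a$ is the only zero of $N$, and $\mu_j=U_j'(a)/h_\varepsilon(0)$.

Set $\kappa(\zeta):=1/h_\varepsilon(\zeta-n_c)$. Then $\nu_j\kappa(U_1+U_2)U_j'=\nu_j\mu_j\exp(-\lambda_j\varphi)$, and by (3.8) the derivative of this function is $-\xi U_j'/2$. So both functions $Y(x,t):=U(x_1/\sqrt t)$ solve (3.7) for $t>0$. As $t\to0$, they tend in $H$ to the same step function $Y_0$.

**The boundary condition.** Fix one of the two functions $Y$. In this step, constants may depend on it. We have $|\nabla Y|\le c/\sqrt t$. By the Gaussian decay of $U'$ and the trace theorem, $Y$ satisfies the no-flux variational form of (3.7) up to a residual of $V^*$ norm at most $c\exp(-c_0/t)$, for some $c_0>0$.

For $\tau\in(0,T)$, let $Y^\tau$ solve the no-flux problem for (3.7) on $(\tau,T)$, with $Y^\tau(\tau)=Y(\tau)$. It exists by Theorem 2.1, applied with $\gamma=0$ and $e=i=0$. By the maximum principle, $\inf U_j\le Y_j^\tau\le\sup U_j$. Testing the equations for $w:=Y^\tau-Y$ by $w$ gives

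$$
\frac d{dt}\|w\|^2\le\frac{C_0}t\|w\|^2+c\exp(-2c_0/t),
$$

with $C_0$ independent of $\tau$. Hence

$$
\|Y^\tau(t)-Y(t)\|^2\le c\int_0^t(t/t')^{C_0}\exp(-2c_0/t')\,dt'\le c\exp(-c_0/t). \tag{3.10}
$$

The norms $\|Y^\tau\|_{W(\tau,T)}$ are bounded. As in Lemma 3.1, a subsequence converges as $\tau\to0$ to a solution $\hat Y$ of the no-flux problem. It inherits the pointwise bounds and (3.10), so $\hat Y(t)\to Y_0$ in $H$.

For small $t$, the squared $H$ distance between the two self-similar functions is at least $c\sqrt t$. By (3.10), the two functions $\hat Y$ differ at all small positive times.

**Conclusion.** Choose $t_1\in(0,T)$ such that $\gamma=0$ on $(0,t_1)$ and, unless $e_0=i_0=0$, also $u=0$ there. On $[0,t_1]$, let $e,i$ be the spatially constant solutions of

$$
e'=-(\sigma+\phi_e)e,\qquad i'=\sigma e-\phi_ri,\qquad (e,i)(0)=(e_0,i_0).
$$

Define $s$ and $r+e+i$ to be the components of $\hat Y$ associated with $\nu_s$ and $\nu_r$, respectively. Since $e+i\le e_0+i_0$, we have $s,r\ge1$. The incidence vanishes, so (2.6) holds on $(0,t_1)$.

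This gives two different solutions on $[0,t_1]$ with the same initial data. Theorem 2.1 continues each of them up to time $T$. ∎

## 4 The control problem

In this section we assume (2.1)–(2.5) and (2.9).

### 4.1 Existence of an optimal strategy

Admissible pairs exist by Theorem 2.1. Let $(u^h,y^h)$ be a minimizing sequence. Along a subsequence, $u^h\to u\in\mathcal U_{ad}$ weakly star. Lemma 3.1 with $\varepsilon_h=0$ provides a solution $y$ for $u$ such that, along a further subsequence, $y^h(T)\to y(T)$ weakly in $H$.

The cost is a convex continuous function of $(u,y(T))\in L^2(Q)^2\times H^4$, so it is weakly lower semicontinuous. Hence $(u,y)$ is optimal.

**Proof of Proposition 2.6.** For $u=0$, the equations for $e$ and $i$ form a closed linear system. Let $(e^0,i^0)$ be its unique solution. For any admissible pair the incidence is nonnegative, so the maximum principle gives first $e\ge e^0$ and then $i\ge i^0$. Therefore

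$$
\mathcal J(u,y)\ge\frac12\int_\Omega\big(((e^0+i^0)(T)-\Lambda)^+\big)^2+\frac12\int_Q|u|^2,
$$

with equality for $u=0$. ∎

### 4.2 The control-to-state mapping after a positive time

Fix an admissible pair $(u^*,y^*)$ and $\tau\in(0,T)$. Let $u$ be a control that equals $u^*$ before time $\tau$. The problem on $(\tau,T)$ with initial value $y^*(\tau)$ is uniformly parabolic, so it has a solution in $W(\tau,T)$. Joining it to $y^*|_{[0,\tau]}$ gives a solution $\mathcal S_\tau(u)$ on $[0,T]$. By (2.8), it is the only solution for $u$ that equals $y^*$ up to time $\tau$.

We define the linearized operator by $\langle\mathcal Lw,v\rangle:=\langle\partial_tw,v\rangle+\mathfrak a(w,v)$.

**Lemma 4.1.** *For $t\in[\tau,T)$, the map $w\mapsto(\mathcal Lw,w(t))$ is an isomorphism from $W(t,T)$ onto $L^2(t,T;V^*)\times H$. The norm of its inverse is at most $c_\tau$.*

*Proof.* The map is bounded by Lemma 3.3. Multiply the terms containing $\kappa_j'$ and $D_yf$ by $\vartheta\in[0,1]$. For $\vartheta=0$ we obtain four uncoupled equations of type (2.13), hence an isomorphism. Lemma 3.4 gives an a priori bound that is uniform in $\vartheta$ and $t$. The method of continuity concludes the proof. ∎

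**Proposition 4.2.** *Let $u\in\mathcal U_{ad}$, and let $h$ equal $u-u^*$ after time $\tau$ and $0$ before. As $\lambda\searrow0$, the quotients $w^\lambda:=(\mathcal S_\tau(u^*+\lambda h)-y^*)/\lambda$ converge weakly in $W(\tau,T)$ to the solution $w$ of*

$$
\mathcal Lw=(s^*i^*h_i+s^*e^*h_e)\,(-1,1,0,0),\qquad w(\tau)=0. \tag{4.1}
$$

*Proof.* By (2.8), $w^\lambda$ is bounded in $W(\tau,T)$. Any sequence $\lambda\to0$ therefore has a subsequence along which $w^\lambda$ converges weakly to some $w$, and $\mathcal S_\tau(u^*+\lambda h)\to y^*$ a.e.

The quotient $w^\lambda$ solves (3.5) with $y=y^*$ and with $g$ equal to the right-hand side of (4.1). Its coefficients are given by (3.6) for the two solutions $y^*$ and $\mathcal S_\tau(u^*+\lambda h)$. They converge a.e. and boundedly to $\kappa_j(n^*)$, $\kappa_j'(n^*)$ and $D_yf(y^*,u^*)$.

Multiplication by $\nabla y_j^*$ is a bounded linear map from $W(\tau,T)$ into $L^2(\tau,T;H)$. Hence $n_{w^\lambda}\nabla y_j^*\to n_w\nabla y_j^*$ weakly in the latter space, and we can pass to the limit in (3.5). So $w$ solves (4.1). This solution is unique by Lemma 4.1, and the whole family converges. ∎

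### 4.3 First-order optimality conditions

Let $(u^*,y^*)$ be optimal. We complete the proof of Theorem 2.5.

**The adjoint state.** By Lemma 4.1 and transposition, for each $t\in(0,T)$ there is a unique pair $(P^t,\Pi(t))\in L^2(t,T;V)\times H$ such that

$$
\int_t^T\langle\mathcal Lw,P^t\rangle+(w(t),\Pi(t))=(P_T,w(T))\qquad\text{for all }w\in W(t,T). \tag{4.2}
$$

Its norm is at most $c_\tau$ for $t\ge\tau$. The function $P^t$ is already determined by the test functions with $w(t)=0$, and these can be extended by zero to earlier times. Therefore all the $P^t$ are restrictions of a single function $P$.

Taking $w=v\in V^4$ independent of time, we find

$$
(\Pi(t),v)+\int_t^T\mathfrak a(v,P)=(P_T,v).
$$

Let $\chi\in C^1([\tau,T])$ with $\chi(\tau)=0$. We multiply this identity by $\chi'(t)$ and integrate, obtaining

$$
\int_\tau^T\chi'\,(\Pi,v)+\int_\tau^T\chi\,\mathfrak a(v,P)=\chi(T)(P_T,v).
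$$

On the other hand, (4.2) with $t=\tau$ and $w=\chi v$ gives the same identity with $P$ in place of $\Pi$. Since $\chi'$ is an arbitrary continuous function and $V$ is separable, $P=\Pi$ a.e. The representative $\Pi$, completed by $\Pi(T):=P_T$, has the required regularity and satisfies (2.10).

Conversely, the same integration shows that any solution of (2.10) in the stated class satisfies (4.2) with $t=\tau$ for all $w=\chi v$. These functions span a dense subspace of $\{w\in W(\tau,T):w(\tau)=0\}$. Hence that solution equals $P^\tau$ on $(\tau,T)$, which proves uniqueness.

**The variational inequality.** Let $u$, $h$ and $w$ be as in Proposition 4.2. For $\lambda\in(0,1)$, the pair $(u^*+\lambda h,\mathcal S_\tau(u^*+\lambda h))$ is admissible, so its cost is at least $\mathcal J(u^*,y^*)$.

The function $\zeta\mapsto\frac12(\zeta^+)^2$ has a Lipschitz derivative, and $w^\lambda(T)$ is bounded in $H$. The increment of the terminal cost is therefore $\lambda(P_T,w^\lambda(T))+O(\lambda^2)$. Since $w^\lambda(T)\to w(T)$ weakly in $H$, dividing by $\lambda$ and letting $\lambda\to0$ gives

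$$
(P_T,w(T))+\int_\tau^T\int_\Omega(u^*-\bar u)\cdot(u-u^*)\ge0 .
$$

By (4.1) and (4.2), this reads

$$
\int_\tau^T\!\!\int_\Omega\big(s^*i^*(P_e-P_s)+u_i^*-\bar u_i\big)(u_i-u_i^*)+\int_\tau^T\!\!\int_\Omega\big(s^*e^*(P_e-P_s)+u_e^*-\bar u_e\big)(u_e-u_e^*)\ge0
$$

for every $u\in\mathcal U_{ad}$. The constraints defining $\mathcal U_{ad}$ are pointwise, so this is equivalent to (2.11) a.e. in $\Omega\times(\tau,T)$. Since $\tau$ is arbitrary and $P$ does not depend on it, (2.11) holds a.e. in $Q$. ∎
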